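# Confirmation bias can reverse the wisdom of crowds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DeGroot learning in which confirmation bias leads agents to unfollow, completely and permanently, sources whose initial belief is far from their own. An agent who unfollows all her sources never moves again, and the disagreement that made her stubborn is evidence that she is wrong. Consider large networks with bounded degrees, link weights bounded below, and at least two sources per agent. We prove that such agents determine long-run beliefs when few agents are biased and the network has no bottlenecks, and also when all agents are slightly biased and the network has enough long-range one-way links. In particular, suppose that each agent in any such network follows one extra random stranger, and that signals are Gaussian. As the population grows and then the bias vanishes, almost everyone becomes certain of the false state, whichever state is true. For a fixed bias in random directed networks, with a finite chain of initial beliefs, we find a sharp threshold in the degree. Above it society learns the mean. Below it society adopts the most isolated belief, provided this is unique and the degree is large.

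> *The best lack all conviction, while the worst*
> *Are full of passionate intensity.*
>
> W. B. Yeats, "The Second Coming", 1920.

A large society that repeatedly averages its members' opinions aggregates their information well, as long as nobody has too much influence (Golub and Jackson, 2010). Gallo and Langtry (2020) ask how this process changes when people unfollow those with whom they strongly disagree. Their main theorem is that confirmation bias slows learning in reversible networks in which agents listen mostly to themselves. In those networks the bias leaves the consensus unchanged whenever there is one, and the shock elections they study are temporary by definition.

This leaves open whether confirmation bias changes what society eventually believes. For non-reversible networks, Gallo and Langtry show that influence can move in either direction. A footnote reports that the bias changed the long-run winner in 1.3% of their simulated societies, and sets those cases aside. This paper shows that in large societies a permanent change of winner can be the typical outcome, even when the bias is arbitrarily weak.

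The cause is a selection effect. Call an agent a *zealot* if she unfollows all of her sources. She keeps her initial belief forever, but may still have followers. She became a zealot because several independent signals contradicted hers. If binary signals are correct 60% of the time, a zealot with twelve sources is wrong more than 98% of the time. Confirmation bias therefore hands long-run influence to the agents who have the most evidence against them.

Our first two theorems show that zealots determine long-run beliefs in wide classes of bounded-degree networks. Theorem 1 assumes that a small share of agents is biased and that the network has no bottlenecks. It allows undirected networks.

Our main result, Theorem 2, concerns the original model, in which everyone has the same bias. It assumes that the bias is weak and that agents have separate short routes to one-way links that lie on no short cycle. It allows unequal degrees, clustering and reciprocated links. One random link per agent, of arbitrarily small fixed weight, brings any bounded-degree network into this class. With Gaussian signals, long-run beliefs then approach certainty in the false state as the bias tends to zero.

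We then turn to elections. When zealots are sufficiently likely to be wrong, the wrong candidate wins every election after a date that does not depend on the size of the population. Finally, Theorem 3 treats a bias of fixed strength in random directed networks with finitely many initial beliefs. It identifies the degree at which long-run beliefs jump from the mean to the most isolated view.

**Literature review.** The results relate to four strands of work.

**Stubborn agents.** It is well known that stubborn agents control long-run beliefs, which can be computed from a random walk absorbed at those agents (Mobilia, 2003; Acemoglu et al., 2013; Yildiz et al., 2013). We borrow this representation and the word "zealot". Amir et al. (2021) stress that a single such agent can overturn DeGroot learning. Vial and Subramanian (2019) show that stubborn agents can make a society learn the truth and then forget it. In these papers the modeller chooses what stubborn agents believe. Here all agents are identical ex ante, and the direction of the error is derived.

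**Confirmation bias.** The closest paper is Gallo and Langtry (2020), whose rule for cutting links we use. In Sikder et al. (2020), a biased minority also determines the outcome. When its bias is strong, the outcome is noisier but remains centred on the unbiased one. Fernandes (2023) studies the biased interpretation of public signals.

**Adaptive networks and bounded confidence.** Simulations by Zschaler et al. (2012) show that rewiring in a directed voter model creates small groups that listen to no outsider. Simulations by Deffuant et al. (2002) show that extremists who are assumed to be especially confident can attract a whole population. Sundaram (2016) gives conditions for consensus in random graphs when agents discard extreme opinions. We determine which opinion prevails and how it relates to the truth.

**Fragility of social learning.** Naive agents can herd on the wrong action with positive probability (Eyster and Rabin, 2010; Dasaratha and He, 2020). Small misperceptions can make long-run beliefs independent of the state (Frick et al., 2020), and contrarian updating can reduce a large electorate to random guessing (Braha and de Aguiar, 2026). The failure here is stronger: beliefs do depend on the state, and are wrong in both states with probability approaching one. We know of no earlier result of this kind for a vanishing amount of confirmation bias.

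## 1 Model

**Agents and the network.** A set $N$ of $n$ agents is connected by a row-stochastic matrix $T$. If $T_{ij}>0$ and $j\ne i$, there is a *link* $i\to j$; we call $j$ a *source* of $i$, and $i$ a *follower* of $j$. The link is *one-way* if $T_{ji}=0$. Let $S_i$ be the set of sources of $i$, and let $d_i=|S_i|$. Distances ignore the direction of links.

Except in Section 3.2, we make the following standing assumptions. The network is strongly connected and aperiodic. Each agent has at least $d\ge2$ sources and at most $\Delta$ neighbours, counting both sources and followers. Each link has weight at least $w>0$. Along a sequence of networks, $d$, $\Delta$ and $w$ are fixed.

**Confirmation bias.** Initial beliefs $\theta_i\in[0,1]$ are independent draws from a distribution $F$ with mean $\mu$. Independently, each agent is *biased* with probability $\varepsilon\in(0,1]$.

**Definition 1.** Under confirmation bias of strength $q$, a biased agent $i$ cuts every link $i\to j$ with $|\theta_i-\theta_j|>1-q$ and adds its weight to $T_{ii}$. The resulting network is $T^*$. An agent who cuts all her links is a *zealot*.

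**Learning.** Beliefs at date $t$ are $x_t=(T^*)^t\theta$. We write $x_{i\infty}=\lim_t x_{it}$; the appendix shows that this limit exists.

**Discussion.** Three features of the model matter for interpreting the results.

1. The case $\varepsilon=1$ is the model of Gallo and Langtry. There are two ways for the bias to be small: it can be rare (small $\varepsilon$) or mild (small $q$).
2. The rule treats left and right alike, and nobody has an agenda.
3. Links are cut completely and are never restored. We make no claim about models without this feature.

## 2 How confirmation bias affects long-run beliefs

Section 2.1 describes what zealots believe. Sections 2.2 and 2.3 show that their beliefs become those of society. All proofs are in the appendix.

### 2.1 Zealots

Let $\kappa(\theta)=F(\{\theta':|\theta-\theta'|>1-q\})$ be the share of the population that a biased agent with belief $\theta$ would unfollow. We assume that $\mathbb E\kappa(\theta)>0$, since otherwise no link is cut. Define

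$$
\sigma_k=\mathbb E[\kappa(\theta)^k],\qquad m_k=\frac{\mathbb E[\theta\,\kappa(\theta)^k]}{\sigma_k}.
$$

A biased agent with $k$ sources is a zealot with probability $\sigma_k$, and in that event her expected belief is $m_k$. Let $\underline m$ and $\overline m$ be the smallest and largest values of $m_k$ for $d\le k\le\Delta$.

Suppose there is a state $\omega\in\{0,1\}$, and $F$ is the distribution of beliefs in the true state. Signals are *binary* if $\theta_i=\omega$ with probability $p\in(\frac12,1)$, and $\theta_i=1-\omega$ otherwise. They are *Gaussian* if $\theta_i$ is the posterior probability of state 1, given a uniform prior and an observation of $\omega$ plus normal noise.

**Proposition 1.** *Fix $k\ge2$.*

*(i) With binary signals, $\omega=0$ and any $q\in(0,1]$,*

$$
m_k=\frac{p^{k-1}}{p^{k-1}+(1-p)^{k-1}}.
$$

*(ii) With Gaussian signals and $\omega=0$, $m_k\to1$ as $q\to0$.*

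*(iii) If $F$ is any Beta distribution with mean below $\frac12$, then $m_k\to1$ as $q\to0$.*

In each case $\mu<\frac12$, so zealots are on the wrong side. In (i), $k$ signals oppose the zealot and one supports her, which explains the exponent $k-1$. More accurate signals make zealots more likely to be wrong.

### 2.2 Rare bias

Zealots compete for influence with larger groups that have stopped listening to outsiders. The next assumption ensures that one biased agent cannot seal off such a group.

**Assumption 1 (no bottlenecks).** Every set of between 2 and $L$ agents that induces a strongly connected subnetwork contains two agents, within distance $r$ of each other, who each have a source outside the set.

The assumption holds with $L=n-1$ in an undirected network if any two neighbours of each agent are joined by a path of length at most $r$ that avoids her. To see this, take a member with one neighbour inside the set and one outside, and follow such a path until it leaves the set. Square lattices are an example. The assumption also holds, vacuously, if the network has no directed cycle of length at most $L$.

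**Theorem 1.** *Suppose Assumption 1 holds. There is a constant $C$, depending only on $\Delta$ and $r$, such that every agent $i$ satisfies*

$$
\underline m-e\le\mathbb E x_{i\infty}\le\overline m+e,\qquad\text{where } e=\frac{C}{\sigma_\Delta}\Big(\varepsilon+\frac1{\varepsilon L}\Big).
$$

If $L$ is of order $n$, the error vanishes whenever $\varepsilon\to0$ and $\varepsilon n\to\infty$. The second condition says only that the number of biased agents grows. The theorem applies even if $T$ is symmetric, because unbiased agents keep listening to a zealot who has dropped them.

### 2.3 Mild bias

Now let everyone be biased, and let $q\le\frac12$. Call an agent an *extremist* if her initial belief is below $q$ or above $1-q$, and a *moderate* otherwise. Let $\pi$ be the probability of being an extremist. Only links between extremists on opposite sides can be cut.

A reciprocated link is now cut in both directions or in neither. In a symmetric network a zealot therefore loses all her followers, and a mild bias does little harm.

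**Remark 1.** If $\varepsilon=1$ and $T$ is symmetric, then for every integer $k$ with $1\le k\le n$,

$$
\frac1n\sum_i\mathbb E|x_{i\infty}-\mu|\le(k+2)\pi+k^{-1/2}.
$$

One-way links remove this protection. Consider a sequence of networks and numbers $L_n\to\infty$. Call a link *long* if it lies on no directed cycle of length at most $L_n$. Long links are one-way.

**Assumption 2 (routes to long links).** For some fixed $r$, all but $o(n)$ agents $z$ have $d_z$ directed paths of length at most $r$ that start at $z$, share no other agent, and each end with a long link.

We call these paths the *routes* of $z$. There is one through each of her sources. The assumption holds with $r=1$ whenever, for each fixed length, only $o(n)$ agents lie on directed cycles of that length. It also permits tightly knit groups in which almost every link is reciprocated.

**Theorem 2.** *Suppose $\varepsilon=1$ and Assumption 2 holds. There is a constant $C$, depending only on $\Delta$, $w$ and $r$, with the following property. For any fixed $F$ and $q\le\frac12$, all but $o(n)$ agents $i$ satisfy*

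$$
\underline m-C\pi\le\mathbb E x_{i\infty}\le\overline m+C\pi.
$$

The mean $\mu$ has disappeared. As the bias weakens, zealots become rarer, but their total influence tends to one. Long-run beliefs are then governed by the tails of $F$ alone.

The difficulty in the proof is that $T^*$ is a random, non-reversible network on which we have no control of mixing. Moreover, the beliefs that make an agent a zealot also change who listens to her. We compare each competing closed group with a single zealot placed at the point where the group is entered. The zealot is much more likely to occur, and we bound the influence that is lost in the replacement.

Every network is close to one that satisfies Assumption 2.

**Corollary 1.** *Let $(T_n)$ be any sequence of networks satisfying the standing assumptions. Fix $\eta\in(0,1)$, and let $\Pi_n$ be an independent, uniformly random permutation matrix. Suppose agents learn on $(1-\eta)T_n+\eta\Pi_n$, everyone is biased, and signals are Gaussian. Then in each state $\omega$,*

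$$
\lim_{q\to0}\ \limsup_{n\to\infty}\ \frac1n\sum_i\mathbb E\,\big|x_{i\infty}-(1-\omega)\big|=0 .
$$

If $T_n$ is symmetric, the perturbed network is doubly stochastic. At $q=0$ its consensus is the average initial belief, which is on the correct side of $\frac12$ with probability tending to one. At small positive $q$, almost everyone in a large society is almost certain of the false state.

## 3 Permanent shock elections

There are two candidates, Left and Right. At date $t$, agent $i$ votes Right if $x_{it}>\frac12$ and Left if $x_{it}<\frac12$. We take $\mu<\frac12$, so that a large society which averaged its initial beliefs would elect Left. We say that there is a *permanent shock* if Right wins every election from some date onwards.

### 3.1 Small bias

**Proposition 2.** *Fix $F$, $q$ and $\varepsilon$, and let $n\to\infty$. Suppose that one of the following holds:*

*(a) Assumption 1 holds with fixed $r$ and $L\to\infty$, in which case let $e=C\varepsilon/\sigma_\Delta$;*

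*(b) the hypotheses of Theorem 2 hold, in which case let $e=C\pi$.*

*Here $C$ is the constant of the corresponding theorem. There is a date $t_0$, independent of $n$, such that with probability tending to one, Right's vote share is at least $2\underline m-1-6e$ at every date $t\ge t_0$.*

For example, take binary signals with $p=0.6$, and a large network without bottlenecks in which everyone has at least twelve sources. Left starts with about 60% of the vote. Any sufficiently small positive share of biased agents eventually gives Right more than 97%. Under (b), with Gaussian signals, Right's eventual share tends to one as $q\to0$.

### 3.2 Bias of fixed strength

We now drop the requirement that the bias be small. Everyone is biased. Each agent makes $d=d_n$ independent uniform draws from $N$ and gives weight $1/d$ to each draw. The network is independent of initial beliefs.

Call beliefs $a$ and $b$ *compatible* if $|a-b|\le1-q$.

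**Assumption 3.** $F$ has finite support, and consecutive points of the support are compatible. On the support, $\kappa$ has a unique maximizer $a^*$, and $\kappa^*=\kappa(a^*)>0$.

We call $a^*$ the *most isolated belief*. Define the critical degree

$$
d^*=\frac{\log n}{\log(1/\kappa^*)}.
$$

**Theorem 3.** *In the random network above, suppose Assumption 3 holds and $d\to\infty$.*

*(i) If $\limsup d/d^*<1$, then $\frac1n\sum_i\limsup_t|x_{it}-a^*|\to0$ in probability.*

*(ii) If $\liminf d/d^*>1$, then $\max_i\limsup_t|x_{it}-\mu|\to0$ in probability.*

**An example.** Gallo and Langtry illustrate shock elections with beliefs $(0.15,0.3,0.5,0.65,0.75)$, population shares $(0.35,0.1,0.2,0.25,0.1)$ and $q=0.78$. On their complete network the shock passes, and beliefs converge to $\mu=0.42$.

For these numbers $\kappa=(0.55,0.35,0.45,0.45,0.65)$. The most isolated belief is therefore that of the extreme right, and $d^*\approx2.32\log n$. Below this degree, almost the whole electorate converges to $0.75$, a belief initially held by one voter in ten.

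The critical degree is about 12 when $n=200$ and about 43 when $n=10^8$. Their simulations use 200 agents and an average degree of 30. Although their networks are generated differently, this suggests why permanent shocks were rare in those simulations.

## 4 Conclusion

When people unfollow those who disagree with them, the agents who stop learning altogether are those whom every source contradicted. In the networks studied here, these agents come to hold almost all long-run influence, and they can turn a correct majority into an overwhelming wrong one.

The results are asymptotic. The constants in Theorems 1 and 2 grow quickly with the degree, and a weaker bias requires a larger population and a longer wait. It remains to find how quickly the reversal occurs in realistic networks, and how often cut links must be restored to prevent it.

## A Proofs

An agent's *type* consists of her initial belief and whether she is biased. Let $B(Z,k)$ be the set of agents within distance $k$ of an agent or set $Z$. Thus $|B(z,k)|\le\Delta^{k+1}$. We may assume that $r\ge2$.

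Fix an agent $i$. Given the types, let the *walk* $(X_t)$ be the Markov chain with matrix $T^*$ started at $i$. Then

$$
x_{it}=\mathbb E[\theta_{X_t}\mid\text{types}].
$$

Unconditional probabilities average over both the types and the walk.

The walk eventually enters a *closed class*, that is, a strongly connected set of $T^*$ with no outgoing link, and then visits all of its members. Either some member has cut a link and so has a self-loop, or the class is $N$ and $T^*=T$. In both cases the class is aperiodic, so $x_{i\infty}$ exists.

Fix a set $V\ni i$, and let $R$ be the set of agents that the walk visits before it first leaves $V$.

**An existing result.** We use the forest formula for absorption probabilities (Freidlin and Wentzell, 2012, Chapter 6, Section 3; see also Wilson, 1996).

**Theorem A.1.** *Consider a finite Markov chain in which every state can reach an absorbing state. Let each non-absorbing state independently draw one outgoing arrow according to its transition probabilities. The probability that the chain started at $a$ is absorbed at $z$ equals the probability that the arrows lead from $a$ to $z$, conditional on the arrows forming no cycle. A loop counts as a cycle.*

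**Two lemmas.** The first says that the walk cannot seek out rare configurations.

**Lemma A.1.** *Suppose that, for each $z$, the event $A_z$ depends only on the types in $B(z,k)$ and has probability at most $\alpha$. Then*

$$
\sum_z\mathbb P(z\in R,\ A_z)\le\alpha\,\Delta^{k+2}\,\mathbb E|R|.
$$

*Proof.* Until it enters $B(z,k+1)$, the walk uses only rows of $T^*$ that do not depend on the types in $B(z,k)$. So the event that $R$ meets $B(z,k+1)$ is independent of $A_z$. Hence the term for $z$ is at most $\alpha\,\mathbb P(R\cap B(z,k+1)\ne\emptyset)$. Summing over $z$ gives $\alpha\,\mathbb E|B(R,k+1)|$. ∎

In each of Theorems 1 and 2, we define an event $I_z$ that $z$ is an *isolated zealot*. It will have the following property.

(P) Conditional on $I_z$, the belief $\theta_z$ has mean $m_{d_z}$ and is independent of $T^*$.

**Lemma A.2.** *If (P) holds and $\sum_z\mathbb P(z\in R,\ I_z)\ge1-e$, then $\underline m-e\le\mathbb Ex_{i\infty}\le\overline m+e$.*

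*Proof.* The events in the sum are disjoint, because the walk never leaves a zealot. By (P), the event for $z$ contributes $m_{d_z}\mathbb P(z\in R,\ I_z)$ to $\lim_t\mathbb E\theta_{X_t}$. The remaining event contributes between 0 and $e$. ∎

**Proof of Proposition 1.** For (i), we have $\kappa(0)=1-p$ and $\kappa(1)=p$. So $m_k=(1-p)p^k/[(1-p)p^k+p(1-p)^k]$.

For the other parts, let $q<\frac12$, $G(u)=\mathbb P(\theta<u)$ and $H(u)=\mathbb P(\theta>1-u)$. Splitting $\sigma_k$ between the left and right tails gives $\sigma_k=\sigma^-+\sigma^+$, where

$$
\sigma^-=\int_0^qH(q-u)^k\,dG(u),\qquad\sigma^+=\int_0^qG(q-u)^k\,dH(u).
$$

Since $m_k\ge(1-q)\sigma^+/\sigma_k$, it suffices to show that $\sigma^-/\sigma^+\to0$.

For a Beta$(a,b)$ distribution with $a<b$, $G(u)$ and $H(u)$ are of order $u^a$ and $u^b$. We have $\sigma^-\le G(q)H(q)^k$ and $\sigma^+\ge H(q/2)G(q/2)^k$. The ratio is therefore $O(q^{(k-1)(b-a)})$.

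For Gaussian signals, symmetry and Bayes' rule give $dH(u)=\frac u{1-u}\,dG(u)$. Let $J=\int_0^qG(q-u)^k\,dG(u)$. Then

$$
\sigma^-\le(2q)^kJ,\qquad\sigma^+\ge q^{3/2}\big(J-G(q^{3/2})G(q)^k\big),\qquad J\ge G(q/2)^{k+1}.
$$

The log-odds of $\theta$ are normal, so $\log G(u)\sim-c(\log u)^2$ as $u\to0$, for some $c>0$. Since $k+\frac94>k+1$, it follows that $G(q^{3/2})G(q)^k=o(J)$. Hence $\sigma^-/\sigma^+=O(q^{k-3/2})$. ∎

**Proof of Theorem 1.** Take $V=N$. We may assume that $\varepsilon\Delta^7\le\frac12$, since otherwise the claim is trivial for large $C$. Let $U_z$ be the event that no agent in $B(z,2)\setminus\{z\}$ is biased. Let $I_z$ be the event that $U_z$ holds and $z$ is a zealot.

On $U_z$, no row of $T^*$ other than row $z$ depends on the type of $z$ or on the beliefs of her sources. This gives (P). Whether the walk reaches $z$ does not depend on row $z$, so we also have

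$$
\mathbb P(z\in R,\ I_z)=\varepsilon\sigma_{d_z}\mathbb P(z\in R,\ U_z).
$$

The left-hand sides sum to at most one, and $\sigma_{d_z}\ge\sigma_\Delta$. By Lemma A.1, $\sum_z\mathbb P(z\in R,\ U_z^c)\le\varepsilon\Delta^7\mathbb E|R|\le\frac12\mathbb E|R|$. Therefore

$$
\mathbb E|R|\le\frac2{\varepsilon\sigma_\Delta}.
$$

In particular, $\mathbb P(|R|>L)\le2/(\varepsilon\sigma_\Delta L)$.

Suppose that $|R|\le L$ and the walk does not end at an isolated zealot. Its closed class is then either a zealot who is not isolated, or a set of between 2 and $L$ agents. In the second case, the two members given by Assumption 1 have both cut a link. In either case some $z\in R$ is biased and has another biased agent within distance $r$. By Lemma A.1, this has probability at most

$$
\varepsilon^2\Delta^{2r+3}\,\mathbb E|R|\le2\Delta^{2r+3}\varepsilon/\sigma_\Delta.
$$

Lemma A.2 completes the proof. ∎

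**Proof of Remark 1.** We may assume that $\pi<1$. The matrix $T^*$ is symmetric, so $x_{i\infty}$ is the average initial belief in the component $\Gamma_i$ of $i$.

Condition on the identities and beliefs of the extremists. This determines $T^*$. The moderates' beliefs remain independent, with a common mean $\mu'$ satisfying $|\mu'-\mu|\le\pi$. Their contribution to $x_{i\infty}-\mu'$ has expected absolute value at most $|\Gamma_i|^{-1/2}$. The extremists' contribution, averaged over $i$, is at most their share of the population in absolute value, and this share has expectation $\pi$.

Finally, fix a connected set of $k$ agents containing $i$. If all of them are moderates, then $|\Gamma_i|\ge k$. Hence $\mathbb E|\Gamma_i|^{-1/2}\le k\pi+k^{-1/2}$. ∎

**Proof of Theorem 2.** The proof changes beliefs in a bounded region and compares probabilities, a technique familiar from percolation theory (e.g. Aizenman and Grimmett, 1991). Constants depend only on $\Delta$, $w$ and $r$. We may assume that $\pi$ is below any given positive constant, since otherwise the claim is trivial for large $C$.

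Fix an integer $\ell\ge4rw^{-r}/(\pi\sigma_\Delta)$ and take $V=B(i,\ell)$. For all but $o(n)$ agents $i$, every agent in $V$ has routes and $|V|\le L_n$. Fix such an $i$. Then no directed cycle inside $V$ contains a long link.

Let $R^\circ\subseteq R$ consist of $i$ and the agents of $R$ whom the walk first reaches through a one-way link. Let $I_z$ be the event that $z$ is a zealot and that the only extremists in $B(z,2)$ are $z$ and her sources.

A zealot's sources are all extremists on the same side, so they cut no links to each other. Hence on $I_z$ the cut links that touch $\{z\}\cup S_z$ are exactly the links between $z$ and her sources. This gives (P).

*Step 1: the walk rarely leaves $V$.* Let $U_z$ be the event that $B(z,2)$ contains no extremist. Start from a belief profile in $U_z$, and change the beliefs in $\{z\}\cup S_z$ so that $z$ becomes a zealot. Any trajectory that ends on first reaching $z$, through a one-way link, is at least as likely after the change. Integrating over the other beliefs gives

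$$
\mathbb P(z\in R,\ I_z)\ge\sigma_{d_z}\mathbb P(z\in R^\circ,\ U_z).
$$

It follows that $\sum_z\mathbb P(z\in R^\circ,\ U_z)\le1/\sigma_\Delta$.

Call $v$ *calm* if $B(v,r+2)$ contains no extremist. After its first visit to a calm $v\in R$, the walk follows a given route of $v$ with probability at least $w^r$. If it does, then within $r$ steps it either leaves $V$ or crosses a long link to an agent $z$ for whom $U_z$ holds. In the latter case this is its first visit to $z$, since otherwise the long link would lie on a cycle in $V$.

Each such exit or first visit is associated with at most $r$ agents $v$. Therefore

$$
w^r\,\mathbb E\big|\{v\in R:v\text{ is calm}\}\big|\le r\,(1+1/\sigma_\Delta).
$$

By Lemma A.1, the expected number of agents in $R$ who are not calm is at most $\pi\Delta^{2r+7}\mathbb E|R|\le\frac12\mathbb E|R|$. So $\mathbb E|R|\le4rw^{-r}/\sigma_\Delta$. Leaving $V$ requires $|R|\ge\ell$, and so has probability at most $\pi$.

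*Step 2: other closed classes need more extremists.* A *cut star* consists of a centre and one or more of her sources, called leaves, whose links she has cut. Let $A_z$ be the event that $B(z,r)$ contains both

- at least $d_z+2$ extremists, and
- a family of disjoint cut stars with $d_z$ leaves in total.

Suppose the walk stays in $V$ and ends in a closed class $\Gamma$ that is not an isolated zealot. Let $z$ be the first member of $\Gamma$ that it visits. We claim that $z\in R^\circ$ and that $A_z$ holds.

If $z\ne i$, the walk arrives along an uncut link $u\to z$ with $u\notin\Gamma$. A link $z\to u$ would also be uncut, which is impossible because $\Gamma$ is closed. So $z\in R^\circ$.

If $\Gamma=\{z\}$, then $z$ and her sources form a cut star, and $B(z,2)$ contains a further extremist. So $A_z$ holds.

Now let $|\Gamma|\ge2$. Since $\Gamma\subseteq V$ is strongly connected, it does not contain both ends of any long link. Each route of $z$ therefore has a first link that leaves $\Gamma$, and this link is cut. These $d_z$ links have distinct heads outside $\Gamma$ and tails inside $\Gamma$, so they form disjoint cut stars.

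Some source of $z$ lies in $\Gamma$. The tail on the route through that source is not $z$, and so lies on no other route. As $d_z\ge2$, there are at least two stars, and hence at least $d_z+2$ extremists. This proves the claim.

*Step 3: replacing a cluster of extremists by a zealot.* Fix $z\in V$ and let $D=2r+1$. Let $\mathcal K$ be the set of extremists that can be reached from $z$ by hops of distance at most $D$, each landing on an extremist. It includes $z$ if she is an extremist. Fix a possible value $K$ of $\mathcal K$, and let $W=B(K\cup\{z\},D)$. Define

$$
A_{z,K}=A_z\cap\{\mathcal K=K\},\qquad I_{z,K}=\{z\text{ is a zealot, and }W\setminus(\{z\}\cup S_z)\text{ contains no extremist}\}.
$$

Both events depend only on the beliefs in $W$, and $I_{z,K}\subseteq I_z$. On $A_{z,K}$, all agents in $W\setminus K$ are moderates.

Let $\theta\in A_{z,K}$ and $\theta'\in I_{z,K}$ be belief profiles that agree outside $W$. We claim that

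$$
\mathbb P(z\in R^\circ\mid\theta)\le w^{-|W|}\,\mathbb P(z\in R\mid\theta').\tag{A.1}
$$

We may assume that $z\ne i$ and that the left-hand side is positive.

Call $v\in V\setminus\{z\}$ *live* if, under $\theta$, some path of uncut links in $V$ leads from $v$ to $z$ and first reaches $z$ through a one-way link. Define an auxiliary chain that moves among live agents as the walk does under $\theta$. It is absorbed at $z$ if it enters $z$ through a one-way link. Every other move out of the set of live agents sends it to an absorbing state $\dagger$. The left-hand side of (A.1) is the probability that this chain, started at $i$, is absorbed at $z$.

An *escape path* is a path of the auxiliary chain, without self-loops, whose states other than the last lie in $W$, and whose last move goes to $z$, goes to $\dagger$, or uses a long link. Let $W_0$ be the set of live agents in $W$ that have an escape path.

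Every live $v\in K$ belongs to $W_0$. To see this, follow a path of the auxiliary chain from $v$ to $z$. If it stays within distance $r$ of $K\cup\{z\}$, it is an escape path. Otherwise stop at its first agent $y$ at distance $r+1$. The ball $B(y,r)$ lies in $W\setminus(K\cup\{z\})$, so the routes of $y$ are uncut. Follow one of them until it ends or the chain moves to $\dagger$.

Now observe the auxiliary chain only when it is in $W_0\cup\{z,\dagger\}$, and apply Theorem A.1 to the observed chain. The arrow from $v\in W_0$ is obtained by running the auxiliary chain from $v$ until its next visit to this set, independently for each $v$.

With probability at least $w^{|W|}$, every one of these runs begins with the first move of a fixed shortest escape path. In that event each arrow leads to an absorbing state, or leads to an agent with a strictly shorter escape path, or comes from a run that begins with a long link. A cycle of arrows would have to include an arrow of the third kind. That would put a long link on a directed cycle in $V$, which is impossible. So the arrows form no cycle with probability at least $w^{|W|}$.

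The unconditional probability that the arrows lead from $v$ to $z$ is the probability that the chain goes from $v$ to $z$ without visiting any agent of $W_0$ twice. Applying Theorem A.1 at the chain's first visit to $W_0\cup\{z,\dagger\}$ gives

$$
\mathbb P(z\in R^\circ\mid\theta)\le w^{-|W|}\,\mathbb P(\text{the chain reaches }z\text{ and visits no agent of }W_0\text{ twice}).
$$

A trajectory counted on the right uses no self-loop in $K$ and no reciprocated link into $z$. Each of its moves is at least as likely under $\theta'$, for the following reasons.

- Rows outside $W$ are unchanged, since any neighbours these agents have in $W$ are moderates under both profiles.
- Under $\theta'$, agents in $W\setminus\{z\}$ cut no links other than reciprocated links into $z$.
- Under $\theta$, agents in $W\setminus K$ cut no links, so their self-loops are as small as possible.

This proves (A.1).

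*Step 4: summing over clusters.* Averaging (A.1) over $\theta'$ and then over $\theta$ gives

$$
\mathbb P(z\in R^\circ,\ A_{z,K})\le w^{-|W|}\,\frac{\mathbb P(A_{z,K})}{\mathbb P(I_{z,K})}\,\mathbb P(z\in R,\ I_z).\tag{A.2}
$$

Write $k=|K|$. Then $|W|\le(k+1)\Delta^{D+1}$. Also $\mathbb P(I_{z,K})\ge\sigma_{d_z}2^{-|W|}$, because $\pi\le\frac12$.

The function $\kappa$ vanishes on moderate beliefs, so Hölder's inequality gives

$$
\sigma_j\le\sigma_{d_z}^{\,j/d_z}\,\pi^{1-j/d_z}\qquad\text{for }1\le j\le d_z.
$$

A given family of $s$ disjoint stars with $d_z$ leaves in total is therefore cut with probability at most $\sigma_{d_z}\pi^{s-1}$. On $A_{z,K}$ such a family lies in $K$, and the other $k-d_z-s$ members of $K$ are extremists. The number of possible families in $B(z,r)$ is bounded by a constant $C_1$. Hence

$$
\mathbb P(A_{z,K})\le C_1\,\sigma_{d_z}\,\pi^{k-d_z-1},
$$

and the event is empty unless $k\ge d_z+2$.

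The set $K\cup\{z\}$ is connected in the bounded-degree graph that joins agents at distance at most $D$. So there are at most $C_2^k$ choices of $K$ of size $k$. Summing (A.2) over $K$, for small $\pi$ we obtain

$$
\mathbb P(z\in R^\circ,\ A_z)\le\mathbb P(z\in R,\ I_z)\sum_{k\ge d_z+2}C_3^k\,\pi^{k-d_z-1}\le C_4\,\pi\,\mathbb P(z\in R,\ I_z).
$$

The probabilities on the right sum over $z$ to at most one. By Steps 1 and 2, the walk stays in $V$ and ends at an isolated zealot with probability at least $1-(C_4+1)\pi$. Lemma A.2 completes the proof. ∎

**Proof of Corollary 1.** The perturbed network satisfies the standing assumptions, with $\Delta+2$ in place of $\Delta$ and $\min\{(1-\eta)w,\eta\}$ in place of $w$. Let $\phi$ be the permutation, and call the links $v\to\phi(v)$ new.

Consider cycles of length at most $L$ that use a new link. Here we ignore direction, and count loops and pairs of parallel links as cycles. A cycle with $j$ new links is made of $j$ paths in $T_n$, possibly trivial, joined by those links. There are $O(n^j)$ possibilities, and each is present with probability $O(n^{-j})$. So for fixed $L$, the expected number of these cycles is bounded.

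We can therefore choose $L_n\to\infty$ so slowly that, with probability tending to one, at most $\sqrt n$ agents lie on such cycles of length at most $L_n$. Any agent $z$ at distance more than 2 from these agents has the routes $z\to\phi(z)$ and $z\to j\to\phi(j)$, where $j$ ranges over her original sources.

Every sequence of such realizations thus satisfies Assumption 2 with $r=2$. In state 0, Theorem 2 bounds the $\limsup$ in the statement by $1-\underline m+C\pi$. This tends to zero with $q$, by Proposition 1(ii). State 1 is symmetric. ∎

**Proof of Proposition 2.** The proofs above give an integer $M$, independent of $n$, with the following property. For all but $o(n)$ agents $i$, with probability at least $1-\frac32e$, the walk visits at most $M$ agents and ends at an isolated zealot. In case (a), use $M=\lceil2/\varepsilon^2\rceil$ in place of $L$. In case (b), take $M=\Delta^{\ell+1}$.

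On this event the walk is always within $M$ uncut steps of a zealot. From any such position it is absorbed within $M$ steps with probability at least $w^M$. So the probability that the event occurs, but the walk has not been absorbed by date $jM$, is at most $(1-w^M)^j$. Choose $t_0=jM$ so that this is at most $e/2$, and define

$$
y_i=\sum_z\big((T^*)^{t_0}\big)_{iz}\,\theta_z\,\mathbf 1_{I_z}.
$$

Then $x_{it}\ge y_i$ for all $t\ge t_0$. By (P), $\mathbb Ey_i\ge\underline m-2e$ for all but $o(n)$ agents.

Each $y_i$ depends only on the types in $B(i,t_0+2)$, so their average has variance $O(1/n)$. With probability tending to one, the average belief is therefore at least $\underline m-3e$ at all dates $t\ge t_0$. If a share $v$ of beliefs exceed $\frac12$, the average belief is at most $(1+v)/2$. Hence $v\ge2\underline m-1-6e$. ∎

**Proof of Theorem 3.** Let $f_a$ be the mass of $F$ at $a$. Condition on the initial beliefs. By the law of large numbers, we may assume that their empirical frequencies converge to $f$. Let $\hat\kappa_a$ be the share of agents whose belief is incompatible with $a$, so that $\hat\kappa_a\to\kappa(a)$.

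*Part (i).* Let $s=\hat\kappa_{a^*}^d$ and $M=\lceil d/s\rceil$. For some $\delta>0$ and all large $n$, we have $s\ge n^{-1+\delta}$. Since $d=O(\log n)$, it follows that $d^2M/n\to0$.

Reveal an agent's draws only when the walk first visits her. Consider a newly visited agent, while at most $M$ agents have been visited. The draw selected at the next step is uniform on $N$. So for any belief $b$ compatible with hers, the walk moves to a new agent with belief $b$ with probability at least $f_b/2$. A new agent with belief $a^*$ has only incompatible draws with probability $s$, in which case she is a zealot.

Let $k$ be the size of the support. By Assumption 3, each block of $k$ new agents absorbs the walk with conditional probability at least $cs$, for a constant $c>0$. Taking $V=N$, we get

$$
\mathbb P(|R|>M)\le(1-cs)^{\lfloor M/k\rfloor}\to0 .
$$

Call a newly visited agent *blocked* if each of her draws is either incompatible with her or already visited, counting herself as visited. The last new agent lies in the final closed class, all of which has been visited by then. She is therefore blocked.

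Consider one of the first $M$ new agents. If her belief is $a\ne a^*$, she is blocked with conditional probability at most $(\hat\kappa_a+M/n)^d\le s\rho^d$, for a constant $\rho<1$. If her belief is $a^*$, she is blocked without being a zealot with conditional probability at most

$$
(\hat\kappa_{a^*}+M/n)^d-s=O(sdM/n).
$$

Summing over the first $M$ new agents gives $O(d\rho^d+d^2M/n)$, which tends to zero.

So, uniformly in $i$, the walk ends at a zealot with belief $a^*$ with probability tending to one. The complementary probability bounds $\mathbb E\limsup_t|x_{it}-a^*|$, and Markov's inequality gives (i).

*Part (ii).* For $c>0$, an agent has at most $cd$ compatible draws with probability at most $\binom d{\lfloor cd\rfloor}\hat\kappa_{a^*}^{(1-c)d}$. Since $\liminf d/d^*>1$, this is $o(1/n)$ for a small enough $c$, which we now fix.

Fix $\eta\in(0,c)$. Call an agent *typical* if the distribution of beliefs among her draws is within $\eta$ of $f$ in $\ell_1$. These events are independent across agents, and each fails with a probability $\gamma$ that tends to zero. With probability tending to one, at most $\sqrt\gamma\,n$ agents are atypical.

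An agent's draws are independent of whether the other agents are typical. Given that at most $\sqrt\gamma\,n$ of the others are atypical, more than $\eta d$ of her draws fall on them or on herself with probability at most

$$
2^d(\sqrt\gamma+1/n)^{\eta d}=o(1/n).
$$

So with probability tending to one, every agent has at least $cd$ compatible draws and at most $\eta d$ atypical draws. Fix such a network and any starting agent.

Let $u_t$ be the probability that $X_t$ is atypical. Then

$$
u_{t+1}\le\eta(1-u_t)+(1-c+\eta)u_t,\qquad\text{so}\qquad u_t\le(1-c)^t+\eta/c.
$$

Let $Q$ be the Markov chain on beliefs that proposes $b$ with probability $f_b$ and moves to $b$ if it is compatible with the current belief. It is irreducible, aperiodic and reversible with respect to $f$. Let $\nu_t$ be the distribution of $\theta_{X_t}$. By the definition of a typical agent, $\|\nu_{t+1}-\nu_tQ\|_1\le\eta+2u_t$. Therefore

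$$
\|\nu_{2t}-f\|_1\le\max_a\|Q^t(a,\cdot)-f\|_1+t\big(\eta+2(1-c)^t+2\eta/c\big).
$$

Choosing $t$ large and then $\eta$ small makes the right-hand side arbitrarily small. It bounds $|x_{i,2t}-\mu|$ for every agent $i$. All later beliefs are averages of the beliefs at date $2t$, which proves (ii). ∎
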